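\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\TCPR}{\mathrm{TCPR}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Marginal Validity of Distribution-informed Conformal Ranking:\\
A Short Proof, a Counterexample, and a Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction can attach coverage guarantees to the output of a ranking model.
The main theorem of Liao et al.\ (2026) states that their method, Distribution-informed Conformal Ranking (\textbf{DCR}), covers the absolute rank of a test item with probability at least $1-\alpha$.
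However, the score distribution that they define differs from the one that their algorithm computes.
For the distribution as defined, we prove the theorem at full strength from a single identity.
For the distribution as computed, the theorem is false, so no proof can be given: with ten i.i.d.\ items and a target of $90\%$, coverage can be exactly $80\%$.
We show that the worst-case miscoverage of the algorithm for large calibration sets has order $\sqrt{\alpha}$.
We then give a computable threshold that has coverage $1-\alpha$ and never exceeds the threshold of the earlier envelope method.
Each of these two properties has a one-paragraph proof.
\end{abstract}

\section{Introduction}

A predicted rank is of limited use without some indication of how wrong it may be.
In full ranking, the order of $n$ calibration items is known, and one wants prediction sets for the ranks of $m$ test items among all $n+m$.
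The obstacle is that the calibration items' own ranks in the combined list are unobserved.

Transductive Conformal Prediction for Ranking (TCPR) \citep{fermanian} encloses these ranks in a simultaneous envelope and calibrates on the largest scores that the envelope allows.
\citet{liao} introduced DCR, which instead averages each score over a Negative Hypergeometric (NH) distribution.
Their main result, the \emph{validity theorem} (their Theorem~3.2), asserts coverage $1-\alpha$ under exchangeability.
Their \emph{efficiency theorem} (their Theorem~3.3) asserts that DCR sets are no larger than TCPR sets.
The proof of validity draws a random calibration index, equates conditional with unconditional distribution functions term by term, and then treats the threshold as a constant.

In this work, we replace these steps with one identity: the mixture that Liao et al.\ define is the marginal distribution function of a score.
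The threshold is then indeed a constant, and validity follows.
The identity also shows that this threshold is a quantile of an unknown law.
Their Algorithm~1 computes a different, random threshold, and \emph{for that threshold the validity theorem does not hold}.

Our contributions are the following.
\begin{itemize}
\item We give a short and complete proof of the validity theorem for DCR as defined (Theorem~\ref{thm:def}), and of the efficiency theorem for DCR as computed (Theorem~\ref{thm:eff}). Neither proof uses a lemma.
\item We disprove the validity theorem for DCR as computed (Theorem~\ref{thm:false}). In its place we prove a bound whose order in $\alpha$ is optimal (Theorem~\ref{thm:sqrt}).
\item We obtain validity and efficiency together for a modified, computable threshold (Theorem~\ref{thm:repair}).
\end{itemize}

\section{Background}

\paragraph{Full ranking setup.}
Let $n,m\ge1$, $N=n+m$ and $\alpha\in(0,1)$.
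Of the items $(X_i,Y_i)_{i\in[N]}$, the first $n$ are used for calibration.
Write $R_i$ for the rank of $Y_i$ among all $N$ values and, for $i\le n$, write $R_i^c$ for its rank among the first $n$.
We observe all features and the relative ranks $R_i^c$.
The assumption of \citet{liao} is in force throughout.

\begin{assumption}\label{ass}
The items are exchangeable, and $Y_1,\dots,Y_N$ are almost surely distinct.
\end{assumption}

A ranking model $A(x)$ and a real-valued score $s(x,b)$, $b\in[N]$, may also depend on the multiset of all $N$ features.
The two standard scores are
\[
s^{RA}(x,b)=|A(x)-b|,\qquad s^{VA}(x,b)=|A(x)-v_b|,
\]
where $v_1\le\dots\le v_N$ are the sorted values $A(X_i)$.
Put $S_i=s(X_i,R_i)$.
A threshold $s^*$ yields the prediction set $\{b\in[N]:s(X_{n+j},b)\le s^*\}$, which contains $R_{n+j}$ exactly when $S_{n+j}\le s^*$.
By symmetry we take $j=1$.

Let $B_1<\dots<B_n$ be the elements of a uniformly random $n$-subset of $[N]$.
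The sorted absolute ranks of the calibration items have this law, and
\[
\Prob(B_r=b)=\binom{b-1}{r-1}\binom{N-b}{n-r}\Big/\binom{N}{n}
\]
is the shifted NH distribution used by DCR.

\paragraph{Transductive conformal prediction for ranking (TCPR).}
A \emph{band} is a fixed sequence $I=(I_1,\dots,I_n)$ of nonempty subsets of $[N]$.
Its proxy scores are $\tilde s_i=\max\{s(X_i,b):b\in I_{R_i^c}\}$.
Let $\tilde s_{(\kappa)}$ be the $\kappa$-th smallest of them, or $+\infty$ if $\kappa>n$.
For $\delta\in(0,\alpha)$, TCPR requires
\begin{equation}\label{eq:env}
\Prob(B_r\in I_r\text{ for all }r\in[n])\ge1-\delta
\end{equation}
and uses the threshold $s^*_{\TCPR}=\tilde s_{(\lceil(n+1)(1-\alpha+\delta)\rceil)}$.
All three envelopes of \citet{fermanian} are bands once any Monte Carlo draws are fixed.

\paragraph{Distribution-informed conformal ranking (DCR).}
Given distribution functions $F_1,\dots,F_n$, DCR sets
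\begin{equation}\label{eq:dcr}
F_{\mix}=\frac1n\sum_{i=1}^nF_i,\qquad k=\lceil(n+1)(1-\alpha)\rceil,\qquad
s^*=\inf\Bigl\{t:F_{\mix}(t)\ge\frac{k}{n+1}\Bigr\}.
\end{equation}
Liao et al.\ \emph{define} $F_i$ as
\begin{equation}\label{eq:def}
F_i^{\df}(t)=\Prob(S_i\le t\mid R_i^c).
\end{equation}
Their Algorithm~1 holds the observed predictions fixed and gives the rank its NH law, so it \emph{computes}
\begin{equation}\label{eq:alg}
F_i^{\alg}(t)=\sum_{b=1}^N\Prob(B_r=b)\,\one\{s(X_i,b)\le t\}\qquad\text{when }R_i^c=r.
\end{equation}
They treat these two functions as equal.
But NH is the law of $R_i$ given $R_i^c$ alone, and the predictions of a useful model carry further information about $R_i$.
We write $s^*_{\df}$ and $s^*_{\alg}$ for the two resulting thresholds.

\section{Methodology and theoretical analysis}

We first settle the validity theorem for each threshold, then turn to efficiency and to a repair.

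\paragraph{Validity of DCR as defined.}
The relative ranks run through $1,\dots,n$ exactly once.
Averaging \eqref{eq:def} over the calibration items therefore amounts to applying the law of total probability.
Appendix~\ref{app:def} writes this out.

\begin{theorem}[Marginal Validity]\label{thm:def}
For every score, $F^{\df}_{\mix}$ is the distribution function of $S_{n+1}$. Consequently,
\[
\Prob(S_{n+1}\le s^*_{\df})\ge1-\alpha.
\]
\end{theorem}

\paragraph{Failure of DCR as computed.}
An imputed rank can lie closer to the prediction than the true rank does, which hides part of the model's error.
The following theorem, proved in Appendix~\ref{app:false}, shows that this breaks validity even when $n$ is large.

\begin{theorem}[Counterexamples]\label{thm:false}
Let $m=1$, and let $X_i=Y_i$ be i.i.d.\ uniform on $[0,1]$.
\begin{enumerate}
\item[(i)] For $n=9$ and $\alpha=0.1$, there is a model with $\Prob(S_{n+1}\le s^*_{\alg})=0.8$ under both the RA and the VA score.
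\item[(ii)] For every $\alpha\in(0,1)$, there are models, one for each $n$, such that under the VA score
\[
\liminf_{n\to\infty}\Prob(S_{n+1}>s^*_{\alg})\ge\min\{1,\sqrt{2\alpha}\}>\alpha.
\]
\end{enumerate}
\end{theorem}

At a target of $90\%$, part (ii) gives coverage below $56\%$ for large $n$.
It also excludes every guarantee of the form $1-C\alpha$ with a universal constant $C$.
The same construction refutes the validity of the Monte Carlo variant MDCR (Remark~\ref{rem:mdcr}).

\paragraph{What the algorithm does guarantee.}
The square root in Theorem~\ref{thm:false} is the correct order, as we show in Appendix~\ref{app:sqrt}.

\begin{theorem}[Coverage of DCR as Computed]\label{thm:sqrt}
For the RA and VA scores, and all $n$, $m$ and $\alpha$,
\[
\Prob(S_{n+1}\le s^*_{\alg})\ge1-2\sqrt{\alpha}-\frac{5}{\sqrt n}.
\]
\end{theorem}

\paragraph{Efficiency and comparison with TCPR.}
The efficiency theorem is true for the computed threshold.
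Appendix~\ref{app:eff} condenses the argument of Liao et al.\ and accounts for the rounding in \eqref{eq:dcr}, which their proof omits.

\begin{theorem}[Efficiency]\label{thm:eff}
For every score and every band satisfying \eqref{eq:env}, we have $s^*_{\alg}\le s^*_{\TCPR}$.
\end{theorem}

\begin{remark}[Neither Threshold Has Both Properties]
Theorem~\ref{thm:eff} fails for $s^*_{\df}$.
Take $n=19$, $m=1$, $\alpha=0.1$, $\delta=0.05$, $I_r=\{r,r+1\}$ and the RA score.
Let the $X_i$ be i.i.d.\ uniform, let $A(X_i)$ be the rank of $X_i$, and let $Y_i=\sigma X_i$ for a single independent fair sign $\sigma$.
Then $\Prob(S_{n+1}\le1)=0.55$, so $s^*_{\df}>1$.
Yet $s^*_{\TCPR}=1$ whenever $\sigma=1$.
\end{remark}

\paragraph{A valid and efficient repair.}
We keep the proxy scores of TCPR and use the NH law to compute the expected \emph{fraction} of ranks that leave the band.
Let $T_1<\dots<T_{n+1}$ be the sorted values of $R_1,\dots,R_{n+1}$, which form a uniformly random $(n+1)$-subset of $[N]$.
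With the convention $I_0=I_{n+1}=[N]$, define
\begin{equation}\label{eq:eps}
\varepsilon(I)=\frac1{n+1}\sum_{\ell=1}^{n+1}\Prob(T_\ell\notin I_{\ell-1}\cap I_\ell),
\qquad
s^*_I=\tilde s_{(\lceil(n+1)(1-\alpha+\varepsilon(I))\rceil)}.
\end{equation}
Since $\Prob(T_\ell=b)=\binom{b-1}{\ell-1}\binom{N-b}{n+1-\ell}/\binom N{n+1}$, the number $\varepsilon(I)$ is an explicit sum of at most $(n+1)m$ nonzero terms.
The next theorem is proved in Appendix~\ref{app:repair}.

\begin{theorem}[Validity and Efficiency of the Repair]\label{thm:repair}
For every score and every band,
\[
\Prob(S_{n+1}\le s^*_I)\ge1-\alpha.
\]
If the band satisfies \eqref{eq:env}, then $\varepsilon(I)\le\delta$, and hence $s^*_I\le s^*_{\TCPR}$.
\end{theorem}

\begin{remark}[Pointwise Intervals Suffice]
Choose intervals $D_\ell\subseteq[N]$ with $\Prob(T_\ell\notin D_\ell)\le\delta$ for each $\ell$ separately, and put $I_r=D_r\cup D_{r+1}$.
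Then $I_{\ell-1}\cap I_\ell\supseteq D_\ell$, so $\varepsilon(I)\le\delta$.
The repair thus needs neither a simultaneous envelope nor simulation.
\end{remark}

\section{Exact evaluation}

\paragraph{Setup.}
The example in Theorem~\ref{thm:false}(i) can be evaluated by hand.
There are ten items, and the model ranks them correctly except that it exchanges ranks $4$ and $6$.
The test item's rank $J$ is uniform on $[10]$, and $s^*_{\alg}$ is the least $t$ with $9F^{\alg}_{\mix}(t)\ge8.1$.
For the repair we take $I_r=\{r,r+1\}$, so that $\varepsilon(I)=0$.

\begin{table}[h]
\centering
\caption{All outcomes of the ten-item example at $\alpha=0.1$. Bold thresholds miss the test score.}
\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
$J$ & Test score & $9F^{\alg}_{\mix}(1)$ & $9F^{\alg}_{\mix}(2)$ & $s^*_{\alg}$ & $s^*_I$\\
\midrule
$1,2,3$ & 0 & 7.5 & 8.3 & 2 & 3\\
$4$ & 2 & 8.5 & 9 & \textbf{1} & 2\\
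$5$ & 0 & 7.9 & 9 & 2 & 2\\
$6$ & 2 & 8.4 & 9 & \textbf{1} & 2\\
$7,8,9,10$ & 0 & 7.4 & 8.4 & 2 & 3\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The computed threshold drops exactly when the test score is large.}
Here $s^*_{\df}=2$.
Table~\ref{tab} shows that $s^*_{\alg}$ also equals $2$, except in the two cases where that value is needed.
This dependence is what one loses by treating the threshold as a constant.
The repair covers in every case with a threshold of at most $3$, whereas $s^*_{\TCPR}=+\infty$ for every $\delta>0$.

\section{Related work}

\paragraph{Uncertainty quantification for ranking.}
The closest work is \citet{liao}, and we know of no other proof or correction of their validity theorem.
The use of the NH law is theirs, as is the plan of identifying $F_{\mix}$ with the law of a test score.
The setting and the proxy scores are due to \citet{fermanian}, who build on the distribution of conformal ranks studied by \citet{gazin}.
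For bands, Theorem~\ref{thm:repair} sharpens the TCPR guarantee by replacing $\delta$ with $\varepsilon(I)$.
\citet{leeren} study a different target, the order of the test items among themselves.

\paragraph{Conformal prediction.}
Lemma~\ref{lem:count} is the standard counting argument of conformal prediction \citep{vovk,abb}.
\citet{einbinder} show that calibration on noisy labels is valid when the noisy scores stochastically dominate the clean ones, and that it can fail otherwise.
Theorem~\ref{thm:false} exhibits a failure of this kind for NH imputation and the two standard ranking scores.
For calibration on sampled labels, \citet{stutz} obtain coverage $1-2\alpha$ by averaging p-values.
Their sampled scores are exchangeable with the test score, a property that DCR lacks.

\section{Conclusion}

The validity theorem for DCR follows from one identity when the mixture is read as defined, and it is false when the mixture is read as computed.
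Our counterexamples concern the distribution-free guarantee and do not dispute the coverage that Liao et al.\ measured on their benchmarks.
Where a guarantee is required, the threshold \eqref{eq:eps} supplies one at no cost in set size relative to TCPR.
For $\alpha\le1/2$, the worst-case miscoverage of the original algorithm lies asymptotically between $\sqrt{2\alpha}$ and $2\sqrt\alpha$.
We have not determined its exact value, or its order for the RA score alone.

\section{Impact statement}

Applications that depend on a nominal coverage level should not assume that the DCR or MDCR algorithm attains it under exchangeability alone.

\appendix

\section{Conformal prediction}

Theorems~\ref{thm:sqrt} and~\ref{thm:repair} use the usual conformal argument with a random cutoff.
For $i\in[n+1]$, let $Q_i=\#\{i'\in[n+1]:S_{i'}\ge S_i\}$.

\begin{lemma}[Counting]\label{lem:count}
If $K\ge0$ is a function of $(T_1,\dots,T_{n+1})$, then $\Prob(Q_{n+1}\le K)\le\E K/(n+1)$.
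\end{lemma}

\begin{proof}
At most $K$ indices satisfy $Q_i\le K$, because the one among them with the smallest score counts all of them in its $Q_i$.
Relabelling the first $n+1$ items permutes the $Q_i$ and fixes $K$, so the events $\{Q_i\le K\}$ are equally likely.
Take expectations.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:def}}\label{app:def}

\begin{proof}
Relabelling the items permutes the scores, and relabelling the calibration items permutes the pairs $(S_i,R_i^c)$.
By Assumption~\ref{ass}, all scores therefore have the same law, and so do all these pairs.
Since $(R_i^c)_{i\in[n]}$ is a permutation of $[n]$, the rank $R_1^c$ is uniform, and
\[
F^{\df}_{\mix}(t)=\frac1n\sum_{r=1}^n\Prob(S_1\le t\mid R_1^c=r)=\Prob(S_1\le t)=\Prob(S_{n+1}\le t).
\]
Thus $s^*_{\df}$ is a constant, and right-continuity gives $\Prob(S_{n+1}\le s^*_{\df})\ge k/(n+1)\ge1-\alpha$.
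(This is trivial if $s^*_{\df}=+\infty$.)
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}\label{app:false}

Since $X_i=Y_i$, any function of $R_i$ is a function of $X_i$ and the feature multiset, and so is an admissible model.
(To use a model that ignores the multiset, let $(X_i)=(Y_i)$ be a uniformly random permutation of $[N]$ instead. The calculations are identical.)
As $m=1$,
\[
\Prob(B_r=r+1)=r/N,\qquad \Prob(B_r=r)=1-r/N.
\]
The test rank $J=R_{n+1}$ is uniform on $[N]$.
The calibration item of relative rank $r$ has absolute rank $r$ if $r<J$, and $r+1$ otherwise.

\begin{proof}[Proof of (i)]
Let $\pi$ be the transposition of $4$ and $6$, and let $A(X_i)=\pi(R_i)$.
Both scores equal $|\pi(R_i)-b|$, and $k/(n+1)=0.9$.
An imputed rank is always within $1$ of the true rank, so each correctly predicted item has $F_i^{\alg}(1)=1$.

If $J=4$, the only wrongly predicted calibration item has relative rank $5$ and prediction $4$, so its $F_i^{\alg}(1)$ is $\Prob(B_5=5)=0.5$.
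If $J=6$, that item has relative rank $4$ and prediction $6$, and the value is $\Prob(B_4=5)=0.4$.
In both cases $F^{\alg}_{\mix}(1)\ge8.4/9>0.9$, so $s^*_{\alg}\le1<2=S_{n+1}$.
For the other eight values of $J$, we have $S_{n+1}=0\le s^*_{\alg}$.
\end{proof}

\begin{proof}[Proof of (ii)]
The threshold is nonincreasing in $\alpha$, so we may assume $\alpha\le1/2$.
For large $N$, put
\[
h=\bigl\lfloor\sqrt{2N(\alpha N-3)}\bigr\rfloor-1\in[n],\qquad c=N-h.
\]
The model moves the top item to position $c$ and otherwise preserves the order.
That is, $\pi(a)=a$ for $a<c$, $\pi(a)=a+1$ for $c\le a\le n$, and $\pi(N)=c$.
Set $A(X_i)=v_{\pi(R_i)}$, where $v_1=0$ and the gaps $g_b=v_{b+1}-v_b$ are
\[
g_b=1\quad(b<c),\qquad g_b=N+1-b\quad(c\le b\le n).
\]
Suppose $c\le J\le n$.
Then $S_{n+1}=g_J\ge2$.
Let $t=g_J-1$, and consider the calibration item of relative rank $r$.
\begin{itemize}
\item If $r<c$, its scores at ranks $r$ and $r+1$ are $0$ and $1$, both at most $t$.
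\item If $c\le r<J$, its score at rank $r+1$ is $0$.
\item If $J\le r<n$, its score at rank $r+1$ is $g_{r+1}\le t$.
\end{itemize}
Bounding the contribution of $r=n$ by $1$, we obtain
\begin{equation}\label{eq:tail}
n\bigl(1-F^{\alg}_{\mix}(t)\bigr)\le1+\sum_{r=c}^{n-1}\Bigl(1-\frac rN\Bigr)\le1+\frac{(h+1)^2}{2N}.
\end{equation}
By the choice of $h$, the right side is at most $\alpha N-2\le n\lfloor\alpha N\rfloor/N=n(1-k/N)$.
Hence $s^*_{\alg}\le t<S_{n+1}$.
The miscoverage is therefore at least $\Prob(c\le J\le n)=h/N$, which tends to $\sqrt{2\alpha}$.
\end{proof}

\begin{remark}[MDCR]\label{rem:mdcr}
MDCR draws one score independently from each $F_i^{\alg}$ and uses the $k$-th smallest as its threshold.
Take the construction above with $h=\lfloor\theta N\rfloor$, where $\alpha<\theta<\min\{1,\sqrt{2\alpha}\}$.
Given data with $c\le J\le n$, the number of draws above $t$ has variance at most $N$ and, by \eqref{eq:tail}, mean at most $\theta^2N/2+O(1)$.
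By Chebyshev's inequality, this number is at most $n-k=\alpha N+O(1)$ with probability $1-O(1/N)$, and then the test item is missed.
The miscoverage is thus at least $\theta-o(1)$, contrary to Theorem~3.7 of \citet{liao}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

With $B_0=0$ and $B_{n+1}=N+1$, define for $\ell\in[n+1]$
\[
U_\ell=\sum_{b\le T_\ell}\Prob(B_\ell=b),\qquad
V_\ell=\sum_{b\ge T_\ell}\Prob(B_{\ell-1}=b),\qquad
W_\ell=\min\{U_\ell,V_\ell\}.
\]

\begin{lemma}\label{lem:small}
For $w\ge0$, we have $\frac1{n+1}\sum_{\ell=1}^{n+1}\Prob(W_\ell\le w)\le2w+4/\sqrt n$.
\end{lemma}

\begin{proof}
Only ranks are involved, so we may take the $Y_i$ to be i.i.d.\ uniform on $[0,1]$.
The rank $L$ of $Y_{n+1}$ among $Y_1,\dots,Y_{n+1}$ is uniform and independent of $(T_\ell)_\ell$, so the left side equals $\Prob(W_L\le w)$.
Reversing the order of $[N]$ shows that $V_\ell$ has the law of $U_{n+2-\ell}$.
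It therefore suffices to prove $\Prob(U_L\le w)\le w+2/\sqrt n$.

Let $\xi_1<\dots<\xi_m$ be the sorted test values, and let $Z_q$ count the calibration values below $\xi_q$.
For $0\le z\le n$,
\[
\Prob(B_{z+1}\le z+q)=\Prob(Z_q>z)=:H_q(z),
\]
since each is the probability that the lowest $z+q$ items include at least $z+1$ calibration items.
The rank of $Y_{n+1}$ among the test values is uniform on $[m]$ and independent of $(Z_q)_q$.
When it equals $q$, we have $L=Z_q+1$ and $T_L=Z_q+q$, so $U_L=H_q(Z_q)$.
If $z_q$ is the least $z\in\{0,\dots,n\}$ with $H_q(z)\le w$, then
\[
\Prob(U_L\le w)=\frac1m\sum_{q=1}^m\Prob(Z_q\ge z_q)\le w+\frac1m\sum_{q=1}^m\Prob(Z_q=z_q).
\]
Given $\xi_q=x$, the variable $Z_q$ is binomial with parameters $n$ and $x$.
By the classical Fourier estimate, each of its atoms is at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(1-4x(1-x)\sin^2\tfrac y2\bigr)^{n/2}dy
\le\frac1{2\pi}\int_{\mathbb R}e^{-2nx(1-x)y^2/\pi^2}dy
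=\sqrt{\frac{\pi}{8nx(1-x)}}=:\varphi(x).
\]
Finally, $\frac1m\sum_q\E\varphi(\xi_q)=\int_0^1\varphi(x)\,dx=\pi\sqrt{\pi/(8n)}<2/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Consider a calibration item with $R_i=T_\ell$.
Its relative rank is $\ell-1$ or $\ell$.
For the RA and VA scores, $s(X_i,b)\ge S_i$ holds either for all $b\le T_\ell$ or for all $b\ge T_\ell$.
Since $B_{\ell-1}<B_\ell$, it follows that $1-F_i^{\alg}(t)\ge W_\ell$ whenever $t<S_i$.

Suppose $S_{n+1}>s^*_{\alg}$.
Every calibration item counted in $Q_{n+1}$ then has $S_i>s^*_{\alg}$, so the weights $W_\ell$ of these items sum to at most $n(1-F^{\alg}_{\mix}(s^*_{\alg}))\le\alpha n$.
Put $u=\sqrt\alpha$.
Summing the inequality $1\le W_\ell/u+(1-W_\ell/u)_+$ over these items gives
\[
Q_{n+1}\le K:=1+\frac{\alpha n}{u}+\sum_{\ell=1}^{n+1}(1-W_\ell/u)_+.
\]
Since $\E(1-W_\ell/u)_+=u^{-1}\int_0^u\Prob(W_\ell\le w)\,dw$, Lemmas~\ref{lem:count} and~\ref{lem:small} yield
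\[
\Prob(S_{n+1}>s^*_{\alg})\le\frac1{n+1}+\frac\alpha u+u+\frac4{\sqrt n}\le2\sqrt\alpha+\frac5{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

\begin{proof}
Put $d=(n+1)\delta$ and $\kappa=\lceil(n+1)(1-\alpha)+d\rceil\ge k+\lfloor d\rfloor$.
We may assume $\kappa\le n$, since otherwise $s^*_{\TCPR}=+\infty$.
At least $\kappa$ items have $\tilde s_i\le s^*_{\TCPR}$, and by \eqref{eq:env} each of them has $F_i^{\alg}(s^*_{\TCPR})\ge1-\delta$.
Hence
\[
(n+1)F^{\alg}_{\mix}(s^*_{\TCPR})\ge\frac\kappa n(n+1-d)=\kappa-\frac\kappa n(d-1)\ge\kappa-\lfloor d\rfloor\ge k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}\label{app:repair}

Let $M=\#\{\ell\in[n+1]:T_\ell\notin I_{\ell-1}\cap I_\ell\}$, so that $\E M=(n+1)\varepsilon(I)$.

\begin{proof}[Proof of validity]
Let $\kappa=\lceil(n+1)(1-\alpha+\varepsilon(I))\rceil$.
A calibration item of absolute rank $T_\ell$ has relative rank $\ell-1$ or $\ell$, so $S_i\le\tilde s_i$ for all but at most $M$ calibration items.
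If $S_{n+1}>\tilde s_{(\kappa)}$, then at least $\kappa-M$ of them have $S_i<S_{n+1}$, and thus $Q_{n+1}\le n+1-\kappa+M$.
A miss is impossible when $\kappa>n$.
Otherwise, Lemma~\ref{lem:count} bounds its probability by $1-\kappa/(n+1)+\varepsilon(I)\le\alpha$.
\end{proof}

\begin{proof}[Proof of efficiency]
Call $j\in[n+1]$ \emph{good} if deleting $T_j$ leaves a sequence inside the band, that is, if $T_\ell\in I_\ell$ for $\ell<j$ and $T_\ell\in I_{\ell-1}$ for $\ell>j$.
Let $M'$ count the indices that are not good.
Deleting a uniformly chosen $T_j$ leaves a uniformly random $n$-subset, so \eqref{eq:env} gives $\E M'\le(n+1)\delta$.
It remains to show $M\le M'$, which is clear if no index is good.
Otherwise, let $p$ and $q$ be the smallest and largest good indices.
Then $T_\ell\notin I_{\ell-1}$ forces $2\le\ell\le p$, and $T_\ell\notin I_\ell$ forces $q\le\ell\le n$.
Hence $M\le(p-1)+(n+1-q)\le M'$, because no index outside $[p,q]$ is good.
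\end{proof}

\end{document}
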